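# A PREDICTOR-CORRECTOR ALGORITHM FOR SYMMETRIC CONE OPTIMIZATION WITH BIT COMPLEXITY QUASI-LINEAR IN log(1/ε)

Claude

*Autonomous unpublished manuscript*

**Abstract:** Path-following algorithms over a symmetric cone of rank $r$ take $O(\sqrt r\log(1/\varepsilon))$ iterations. Their iterates have about $\log(1/\varepsilon)$ digits, so their bit complexity is at least quadratic in $\log(1/\varepsilon)$. We present a deterministic predictor-corrector algorithm that keeps the order of the iteration bound and solves every Newton system with $O(\log N)$-bit numbers, where $N$ is the dimension. For integer data in standard coordinates, and a given bound on an optimal pair with zero duality gap, its bit complexity is polynomial in $N$ and quasi-linear in $\log(1/\varepsilon)$ and in the length of the data. The dependence on $\varepsilon$ is optimal up to powers of $\log\log(1/\varepsilon)$. A linear optimization problem that has an optimal solution is solved exactly, in time polynomial in its dimension and quasi-linear in the length of its coefficients.

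**Keywords:** Symmetric cone optimization, interior-point method, predictor-corrector method, bit complexity.

## 1. INTRODUCTION

Symmetric cone optimization (SCO) contains linear optimization (LO), second-order cone optimization and semidefinite optimization (SDO). Primal-dual interior-point methods for this class go back to Nesterov and Todd [14], and Schmieta and Alizadeh [18] analyzed them by means of Euclidean Jordan algebras. Darvay [2] derived a search direction for LO from the square root of the centering equation, and Wang and Bai [22] carried it over to SCO. Kheirfam [10, Theorem 20] built a predictor-corrector algorithm on this direction. From a strictly feasible pair $(x^0,s^0)$ close to the central path, it reaches duality gap $\varepsilon$ in $O(\sqrt r\log(\langle x^0,s^0\rangle/\varepsilon))$ iterations of exact real arithmetic.

Later work has improved the dependence on the dimension. Song and Zhang reduced the number of iterations [20] and of arithmetic operations [21] for SDO. Jiang, Kyng and Zöcklein [8] solve LO in $N^{\omega+o(1)}\log(1/\varepsilon)$ expected arithmetic operations, where $\omega$ is the matrix multiplication exponent.

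When bit operations are counted, the accuracy is paid for twice: in the number of iterations and in the length of the numbers. Accordingly, the bounds of Karmarkar [9] and Renegar [17] for LO are quadratic in the input length. The bound of Ghadiri, Peng and Vempala [5] for fast LO solvers also contains a product of two such factors. For SDO, de Klerk and Vallentin [3] proved polynomiality in the Turing model. Iterative refinement [6, 13] reaches high accuracy through calls to a less accurate solver, which is treated as an oracle. To our knowledge, no earlier bound for SCO, or for general LO, is both polynomial in the dimension and subquadratic in the number of digits.

We remove the second factor. Consider a problem of dimension $N$ with $m$ independent constraints and $\tau$-bit integer data in standard coordinates. Let $W$, defined in (5), be the arithmetic cost of scaling the data once; this is essentially the cost of one dense iteration of [10]. We prove the following.

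* Suppose that an optimal pair with zero gap has total trace at most a given number $R$, and let $\ell=\tau+\log(NR/\varepsilon)$. Then a solution of the linear equations with gap and cone violation at most $\varepsilon$ is found in $O(\sqrt r\,\ell)$ iterations and
$$\tilde O\big(W(\sqrt r\,\ell+m\tau)\big)\ \text{ bit operations.}$$
No starting point is required. If a strictly feasible pair with $\tau$-bit entries and eigenvalues in $[2^{-\tau},2^\tau]$ is given, central or not, the output is strictly feasible (Theorem 9).
* An LO problem that has an optimal solution is solved exactly in $\tilde O(N^{\omega'}\Lambda)$ bit operations, where $\Lambda=m(\tau+\log N)$ and one may take $\omega'=2.38$ (Theorem 11). The corresponding bound from [5] is $\tilde O(N^{\omega'}\Lambda^2)$.

Thus the operation count of [10] becomes a count of bit operations, up to logarithmic factors and terms independent of $\varepsilon$. We do not improve the dependence on the dimension in the arithmetic bounds of [8, 20, 21].

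Our algorithm stores no iterate. It transforms the problem so that the identity stays close to its central point, as in Karmarkar's method [9]; the step is a polynomial relative of Permenter's geodesic step [16]. Each transformation has short coefficients, is chosen from the leading bits of the data, and is an *exact* equivalence acting *linearly* on the data. These properties allow the divide-and-conquer scheme of Knuth [11] and Schönhage [19] for the Euclidean algorithm, which Novocin, Stehlé and Villard [15] adapted to lattice reduction.

Section 2 collects the algebraic facts and fixes the model of computation. Section 3 states the algorithm, Section 4 analyzes it, and Section 5 concludes.

## 2. PRELIMINARIES

### 2.1 Euclidean Jordan algebra

The facts in this subsection can be found in [4]. Let $(\mathcal J,\circ)$ be a Euclidean Jordan algebra of dimension $N\ge2$ and rank $r$, with identity $e$ and cone of squares $\mathcal K$. We use the inner product $\langle x,s\rangle=\operatorname{tr}(x\circ s)$, its norm $\|\cdot\|$, and the induced norm for linear maps. We write $x\succeq s$ for $x-s\in\mathcal K$.

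Let $L(u)x=u\circ x$ and $P(u)=2L(u)^2-L(u^2)$. Both maps are self-adjoint, and $P(u)e=u^2$. If $u$ has eigenvalues $\lambda_i$, the eigenvalues of $L(u)$ are among the numbers $(\lambda_i+\lambda_j)/2$, and those of $P(u)$ are among the numbers $\lambda_i\lambda_j$. For $u\in\operatorname{int}\mathcal K$, the map $P(u)$ is an automorphism of $\mathcal K$. The adjoint $g^*$ of an automorphism $g$ is again an automorphism.

The cone $\mathcal K$ is a product of half-lines, Lorentz cones, cones of positive semidefinite real, complex or quaternionic matrices, and copies of one exceptional cone of dimension 27. We assume that it is given in this form. Its *standard coordinates* are the real components of the vector or matrix entries. The corresponding basis is orthogonal, with squared norms 1 or 2, and its structure constants lie in $\{0,\pm\frac12,\pm1\}$.

### 2.2 The problem background

We consider the pair of problems
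$$\min\{\langle c,x\rangle: Ax=b,\ x\in\mathcal K\},\tag{P}$$
$$\max\{b^Ty: A^*y+s=c,\ s\in\mathcal K\},\tag{D}$$
where $(Ax)_i=\langle a_i,x\rangle$ for $i=1,\dots,m$, and $A$ has rank $m\geq1$. The *data* $D=(A,b,c)$ consist of $b$ and the coordinates of $c$ and the $a_i$. We denote the pseudoinverse by $A^+$.

If two triples satisfy the linear equations of (P) and (D), then $\langle x-x',s-s'\rangle=0$. Equivalently,
$$\langle x,s'\rangle+\langle x',s\rangle=\langle x,s\rangle+\langle x',s'\rangle.\tag{1}$$

A *transformation* is a tuple $G=(g,B,z,\sigma)$, where $g$ is an automorphism of $\mathcal K$, $B$ is an invertible $m\times m$ matrix, $z\in\mathbb R^m$ and $\sigma>0$. It acts by
$$G(A,b,c)=\big(BAg,\ \sigma Bb,\ g^*(\sigma c-A^*z)\big).\tag{2}$$
For fixed $G$, this is a linear function of the data.

**Lemma 1** *The formulas*
$$x=\sigma^{-1}gx',\qquad y=\sigma^{-1}(z+B^Ty'),\qquad s=\sigma^{-1}(g^*)^{-1}s'\tag{3}$$
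*map the (strictly) feasible triples of $G(D)$ bijectively onto those of $D$, and $\langle x,s\rangle=\sigma^{-2}\langle x',s'\rangle$. Applying $G_1$ and then $G_2$ is the same as applying*
$$(g_1g_2,\ B_2B_1,\ \sigma_2z_1+B_1^Tz_2,\ \sigma_1\sigma_2).\tag{4}$$

**Proof** Write $G(D)=(A',b',c')$. Under (3),
$$A'x'-b'=\sigma B(Ax-b),\qquad c'-A'^*y'=\sigma g^*(c-A^*y).$$
Since $g$ and $g^*$ preserve the cone and its interior, the first assertion follows. Substituting (2) into itself gives (4). ∎

### 2.3 The cost of arithmetic

We count bit operations. The symbol $\tilde O$ hides fixed powers of the logarithms of $N$, of the number of steps and of the bit lengths involved. Logarithms are to base 2 unless written $\ln$.

Fix $\omega\in[2,3]$ such that two $n\times n$ matrices of $p$-bit integers can be multiplied in $\tilde O(n^\omega p)$ bit operations. With fast integer multiplication [7], the classical matrix product gives $\omega=3$, and every value above the matrix multiplication exponent is admissible. Let $n_j$ be the orders of the matrix factors of $\mathcal K$, and $d_j$ the dimensions of its Lorentz factors. Put
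$$W=Nm^{\omega-1}+m\sum_j n_j^\omega+\sum_j d_j^\omega.\tag{5}$$
The first two terms are the usual cost of forming and solving a dense Newton system. The third is dominated by the first when all $d_j=O(m)$.

A number has *length* $p$ if it is an integer multiple of $2^{-p}$ of absolute value at most $2^p$. An array has length $p$ if all its stored numbers do.

Our automorphisms act on each factor separately. On a real, complex or quaternionic matrix factor of order at least two, they have the form $x\mapsto UxU^*$, and we store $U$. For $P(u)$ this matrix is $u$ itself. On every other factor we store the matrix of the map.

**Lemma 2** *There is an absolute integer constant $\kappa$ with the following property. Let $q\ge\log N$, and let $G$ be a composition of $j$ transformations of length $q$. Then $G$ has length $\kappa jq$, and the linear map (2) increases the largest absolute entry by a factor of at most $2^{\kappa jq}$. Moreover, (2) and (4) can be evaluated exactly on arguments of length $p$ in $\tilde O(Wp)$ bit operations.*

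**Proof** Each stored number in (4) is a sum of $O(N)$ products of one number from $G_1$ and one from $G_2$. Hence lengths add, up to a term $O(\log N)$. Each coefficient of the linear map (2) is a sum of $N^{O(1)}$ monomials of degree at most three in the stored numbers, with bounded dyadic coefficients. This gives the first two assertions.

Multiplication by $B$ costs $\tilde O(Nm^{\omega-1}p)$. Applying $g^*$ to $m+1$ vectors costs $\tilde O(mn_j^\omega p)$ on a matrix factor and $\tilde O((d_j^\omega+d_jm^{\omega-1})p)$ on a Lorentz factor. On any other factor it costs $\tilde O(mp)$. The remaining products in (2) and (4) cost no more. ∎

## 3. THE PREDICTOR-CORRECTOR ALGORITHM

The role of a neighborhood of the central path is played by a set of problems. We call $D=(A,b,c)$ *normalized* if the singular values of $A$ lie in $[\frac12,1]$ and
$$\|A^+(b-Ae)\|\le\tfrac16,\qquad \|c-e\|\le\tfrac16.\tag{6}$$
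The first quantity is the distance from $e$ to $\{x:Ax=b\}$. A normalized problem has the strictly feasible triple
$$\big(e+A^+(b-Ae),\ 0,\ c\big).\tag{7}$$

**The predictor-corrector step.** For normalized data define
$$y_0=(AA^*)^{-1}\big(b-Ae+A(c-e)\big),\qquad d=A^*y_0-(c-e).\tag{8}$$
Then $A(e+d)=b$ and $c-A^*y_0=e-d$. So $(e+d,e-d)$ is the solution of the linear equations whose sum is $2e$. This is the pair that a full step along Darvay's direction produces in scaled variables.

Let $\eta=1/200$, and let $\theta$ be the power of two with $\frac1{32\sqrt r}<\theta\le\frac1{16\sqrt r}$. Choose any $u$ and $\bar y$ with
$$\|u-(e+d/2)\|\le\eta,\qquad\|\bar y-y_0\|\le\eta,\tag{9}$$
and apply the transformation
$$\big(P(u),\ \tfrac12I,\ (1+\theta)\bar y,\ 1+\theta\big).\tag{10}$$
The corrector $P(u)$ moves Darvay's pair close to $(e,e)$. The predictor is the factor $1+\theta$. It divides the barrier parameter of the original problem by $(1+\theta)^2$ and needs no second linear system.

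**The row step.** If $\|A\|\le1$, choose any $B$ with
$$\big\|B-0.99\cdot\tfrac12(3I-AA^*)\big\|\le0.01,\tag{11}$$
and apply $(\mathrm{id},B,0,1)$. This is an inexact step of the orthogonalization method of Björck and Bowie [1].

---
**Algorithm 1**

**Input:** normalized data $D$ and an accuracy $0<\varepsilon<1$.

1. Repeat $T=\lceil\theta^{-1}\ln(2r/\varepsilon)\rceil$ times: apply one predictor-corrector step and then four row steps.
2. Take the triple (7) of the final problem and map it back by (3).
---

Let $G_t$ be the transformation chosen in step $t$, and put $D_0=D$ and $D_{t+1}=G_t(D_t)$. Computing every $D_t$ exactly would take time quadratic in $T$. However, choosing $G_t$ requires the entries of $D_t$ only to within $2^{-q}$, where $q=O(\log N)$.

We therefore carry out the steps by the following procedure. Here $j$ is a power of two and $p_j=(\kappa+1)jq$. Brackets $[\,\cdot\,]_p$ denote rounding of each entry to a nearest multiple of $2^{-p}$.

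---
**Procedure** $\mathrm{RUN}(t,j,\tilde D)$

**Input:** data $\tilde D$ whose entries are within $2^{-p_j}$ of those of $D_t$.

**Output:** the exact composition of $G_t,\dots,G_{t+j-1}$.

1. If $j=1$, choose $G_t$ from $\tilde D$ and return it.
2. $G':=\mathrm{RUN}\big(t,\ j/2,\ [\tilde D]_{p_{j/2}}\big)$.
3. $G'':=\mathrm{RUN}\big(t+j/2,\ j/2,\ [G'(\tilde D)]_{p_{j/2}}\big)$.
4. Return the composition (4) of $G'$ and $G''$.
---

## 4. ANALYSIS

We first show that every choice allowed by (9) and (11) keeps the exact problems normalized. We then bound the cost of making these choices.

### 4.1 The row step

**Lemma 3** *Let the singular values of $A$ lie in $[\lambda,1]$, with $\lambda>0$. Then every $B$ satisfying (11) is invertible, and the singular values of $BA$ lie in $[\frac43\min\{\lambda,\frac12\},\,1]$. The row step changes neither $c$ nor the set $\{x:Ax=b\}$.*

**Proof** The matrix $B_0=\frac12(3I-AA^*)$ has eigenvalues at least 1. Hence $B=(0.99I+E)B_0$ with $\|E\|\le0.01$, and the first factor has singular values in $[0.98,1]$.

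The singular values of $B_0A$ are the images of those of $A$ under $f(t)=t(3-t^2)/2$. This function increases on $[0,1]$, and $f(1)=1$. For $t\le\frac12$ we have $0.98f(t)\ge0.98\cdot\frac{11}8t\ge\frac43t$. This proves the bounds. The last assertion follows from (2). ∎

### 4.2 The predictor-corrector step

**Lemma 4** *If $D$ is normalized, then so is the problem obtained by a predictor-corrector step and four row steps.*

**Proof** By (8),
$$d=A^+(b-Ae)-(I-A^+A)(c-e).$$
The two terms are orthogonal, so $\|d\|\le\sqrt2/6<\frac14$.

Put $u_0=e+d/2$. By (9), the eigenvalues of $u$ and $u_0$ lie in $[\frac67,\frac87]$. In particular, $P(u)$ is an automorphism with eigenvalues in $[\frac{36}{49},\frac{64}{49}]$. From $u^2-u_0^2=L(u+u_0)(u-u_0)$ and the definition of $P$, we get
$$\|u^2-u_0^2\|\le\tfrac{16}7\eta\le3\eta,\qquad\|P(u)-P(u_0)\|\le2\cdot\tfrac{16}7\eta+\tfrac{16}7\eta\le7\eta.\tag{12}$$

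Let $x_1=P(u)^{-1}(e+d)$. Since $e+d=u_0^2-d^2/4$,
$$\|x_1-e\|=\|P(u)^{-1}(e+d-u^2)\|\le\tfrac{49}{36}\big(\tfrac1{64}+3\eta\big)<0.09.$$

Let $s_1=P(u)(c-A^*\bar y)$. We have $P(u_0)(e-d)=e-\frac34d^2-\frac14d^3$, and therefore
$$s_1-e=-\tfrac34d^2-\tfrac14d^3+(u^2-u_0^2)-\big(P(u)-P(u_0)\big)d+P(u)A^*(y_0-\bar y).$$
By (9) and (12),
$$\|s_1-e\|\le\tfrac{13}{256}+3\eta+\tfrac74\eta+\tfrac{64}{49}\eta<0.09.$$

After the transformation (10), the point $(1+\theta)x_1$ satisfies the primal equations, and the cost vector is $(1+\theta)s_1$. The distance of each from $e$ is at most
$$0.09(1+\theta)+\theta\sqrt r\le0.09\cdot\tfrac{17}{16}+\tfrac1{16}<\tfrac16.$$
Thus (6) holds, and the row steps preserve it.

Finally, the singular values of $\frac12AP(u)$ lie in $[\frac9{49},1]$. Since $(\frac43)^4\cdot\frac9{49}>\frac12$, Lemma 3 shows that four row steps bring them into $[\frac12,1]$. ∎

### 4.3 The iteration bound

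**Lemma 5** *Algorithm 1 performs at most $\lceil32\sqrt r\ln(2r/\varepsilon)\rceil$ iterations. It defines a strictly feasible triple of $D$ with $\langle x,s\rangle\le\varepsilon$.*

**Proof** The count follows from the choice of $\theta$. By Lemma 4 the final problem is normalized, so its triple (7) has gap at most $(\sqrt r+\frac16)^2\le2r$. By Lemma 1, the corresponding triple of $D$ is strictly feasible, and its gap is at most
$$2r(1+\theta)^{-2T}\le2r\exp(-\theta T)\le\varepsilon.\qquad∎$$

Lemma 5 contains the iteration bound of [10]. The starting point there satisfies $\|e-v\|\le\frac12$, where $v$ is the Nesterov–Todd scaled iterate for a barrier parameter $\mu^0$. A full corrector step reduces a proximity $\delta<1$ to at most $\delta^2/(1+\sqrt{1-\delta^2})$ [10, Lemma 16], which here is less than $\frac16$. The scaled problem, written with cost vector $v$ and orthonormal rows, is then normalized. Its duality gaps are the original ones divided by $\mu^0$.

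### 4.4 Fixing the precision

The next lemma is stated for an arbitrary rule, because we use it in several settings.

**Lemma 6** *Let $q\ge\log N$ be an integer. Suppose that a rule chooses transformations $G_0,\dots,G_{k-1}$ of length $q$, where $G_t$ is computed in $Q$ bit operations from any $O(q)$-bit approximation of $D_t$ with entrywise error at most $2^{-q}$. Suppose also that the entries of every $D_t$ are at most $2^q$ in absolute value, whichever approximations are supplied. Then a valid run of the rule, together with the exact composition of its transformations, can be computed from the leading $O(kq)$ bits of the entries of $D_0$ in $kQ+\tilde O(Wkq)$ bit operations.*

**Proof** Append identity transformations so that $k$ is a power of two, and call $\mathrm{RUN}(0,k,[D_0]_{p_k})$. We show by induction on $j$ that a call with a valid input makes only calls with valid inputs and returns the stated composition. This is clear for $j=1$.

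Let $j\ge2$. Each rounding adds an error of at most $2^{-p_{j/2}-1}$. In line 2, the error before rounding is at most $2^{-p_j}\le2^{-p_{j/2}-1}$. The first call is therefore valid. It fixes $G_t,\dots,G_{t+j/2-1}$ and returns their exact composition $G'$, so $D_{t+j/2}=G'(D_t)$.

By linearity and Lemma 2, the entries of $G'(\tilde D)-D_{t+j/2}=G'(\tilde D-D_t)$ are bounded in absolute value by
$$2^{\kappa jq/2-p_j}=2^{-p_{j/2}-jq/2}\le2^{-p_{j/2}-1}.$$
Hence the call in line 3 is valid too, which completes the induction.

A call with parameter $j$ handles numbers of length $O(jq)$. By Lemma 2, it costs $\tilde O(Wjq)$ apart from its recursive calls and the rule. There are $k/j$ such calls for each of the $1+\log k$ values of $j$. Summing gives the bound. ∎

Both steps of Section 3 satisfy these hypotheses with $q=O(\log N)$ and $Q=\tilde O(W)$. Indeed, throughout Algorithm 1 we have $\|A\|\le1$ and $\|b\|,\|c\|\le2\sqrt r$. Condition (11) requires one approximate matrix product. In (8), we have $\|I-AA^*\|\le\frac34$, and $(AA^*)^{-1}$ is applied to a vector of norm at most $\frac13$. A fixed number of terms of the Neumann series therefore gives $y_0$ and $d$ to within $\eta/2$.

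So in both cases it suffices to evaluate a polynomial map of fixed degree in the data to a fixed accuracy. Near the data in question, this map has Lipschitz constant $N^{O(1)}$. Hence $O(\log N)$ bits suffice for its input, its evaluation and its rounded output.

We also need to solve ill-conditioned linear systems in quasi-linear time.

**Lemma 7** *Let $p\ge\log N$, and let $h\in\mathbb R^m$ have length $p$.*

*(i) If $A$ has length $p$, rank $m$ and singular values at least $2^{-p}$, then $A^+h$ can be computed to within $2^{-p}$ in $\tilde O(Wp)$ bit operations.*

*(ii) Let $A$ have $\tau$-bit integer entries and any rank, and put $\Lambda=m(\tau+\log N)$. Then its nonzero singular values are at least $2^{-O(\Lambda)}$, and $A^+h$ can be computed exactly in $\tilde O(W(p+\Lambda))$ bit operations.*

**Proof** (i) Divide $A$ by a power of two of size $2^{O(p)}$ so that its norm is at most 1. Then apply $O(p)$ row steps, with $b=0$ and $c=0$. By Lemmas 3 and 6, we obtain in $\tilde O(Wp)$ bit operations a matrix $B$ such that $A_1=BA$ has singular values in $[\frac12,1]$.

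With $E=I-A_1A_1^*$, we have $\|E\|\le\frac34$ and
$$A^+h=A_1^*(I-E)^{-1}Bh=A_1^*\prod_{i\ge0}\big(I+E^{2^i}\big)Bh.$$
Since $\|Bh\|\le2^{O(p)}$, it suffices to take $O(\log p)$ factors. They are computed by repeated squaring with $\tilde O(p)$-bit numbers.

(ii) The matrix $M=AA^*$ is integral and has norm $2^{O(\tau+\log N)}$. Removing all factors $t$ from its characteristic polynomial leaves an integer polynomial $\chi(t)=\chi(0)+t\psi(t)$. The number $|\chi(0)|$ is the product of the nonzero eigenvalues of $M$, so $1\le|\chi(0)|\le2^{O(\Lambda)}$. This gives the bound on the singular values.

Moreover, $A^+=-A^*\psi(M)/\chi(0)$. Hence the coordinates of $A^+h$ are fractions with $O(p+\Lambda)$ bits.

For $\delta>0$, the first block of $[A,\ \delta I]^+h$ is $A^*(M+\delta^2I)^{-1}h$. It differs from $A^+h$ by at most $\delta^22^{O(p+\Lambda)}$. Take for $\delta$ a sufficiently small power of two of length $O(p+\Lambda)$, and apply (i). The result is accurate enough to identify each fraction. The fractions are recovered in quasi-linear time by the continued fraction algorithm of [19]. ∎

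### 4.5 Complexity bound

**Lemma 8** *Let $D$ be normalized and of length $p$. The triple defined by Algorithm 1 can be computed to within $2^{-p}$ in $\tilde O\big(W(\sqrt r\log(2r/\varepsilon)+p)\big)$ bit operations.*

**Proof** Lemma 6 gives the composition $G$ of all $5T$ steps in $\tilde O(WT)$ bit operations, and its length is $O(T\log N)$. Compute $G(D)$ exactly. Evaluate (7) to within $2^{-p-CT\log N}$, for a sufficiently large constant $C$, by Lemma 7(i). Then apply (3). ∎

We can now prove the main result. We take $R$ and $\varepsilon$ to be powers of two, which loses no generality.

**Theorem 9** *Let (P) and (D) have $\tau$-bit integer data in standard coordinates, with $A$ of rank $m$, and let $0<\varepsilon<1$.*

*(a) Suppose that $R\geq1$ is given and that some feasible triple satisfies $\langle x^*,s^*\rangle=0$ and $\operatorname{tr}x^*+\operatorname{tr}s^*\le R$. Put $\ell=\tau+\log(NR/\varepsilon)$. Then a deterministic algorithm computes a rational triple with*
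$$Ax=b,\qquad A^*y+s=c,\qquad x\succeq-\varepsilon e,\qquad s\succeq-\varepsilon e,\qquad\langle x,s\rangle\le\varepsilon.$$
*It performs $O(\sqrt r\,\ell)$ predictor-corrector iterations, whose Newton systems (8) are solved with $O(\log N)$-bit numbers. The total number of bit operations is*
$$\tilde O\big(W(\sqrt r\,\ell+m\tau)\big).$$

*(b) Suppose instead that a strictly feasible triple $(x^0,y^0,s^0)$ is given, that its coordinates are fractions of $\tau$-bit integers, and that the eigenvalues of $x^0$ and $s^0$ lie in $[2^{-\tau},2^\tau]$. Then a strictly feasible rational triple with $\langle x,s\rangle\le\varepsilon$ is computed within the same bounds, with $\ell=\tau+\log(N/\varepsilon)$.*

**Proof** (a) We use an artificial problem of the type used for LO in [12]. Choose a power of two $\rho=2^{O(\ell)}$ with $\rho\ge\max\{4R,8\sqrt r\|c\|\}$. Put $\bar b=b/\rho-Ae$ and $\bar c=c/\rho-e$. On the cone $\mathcal K\times\mathbb R^2_+$, whose identity is $\hat e=(e,1,1)$, define
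$$\hat A(x,\xi,\xi')=\big(Ax+\xi\bar b,\ \xi'-\langle\bar c,x\rangle\big),\qquad\hat b=\hat A\hat e,\qquad\hat c=\hat e.\tag{13}$$

*Normalization.* The norm of $\hat A$ is $2^{O(\tau+\log N)}$. The map
$$(h,h')\mapsto(A^+h,\ 0,\ h'+\langle\bar c,A^+h\rangle)$$
is a right inverse of $\hat A$, and its norm is $2^{O(\Lambda)}$ by Lemma 7(ii). So division of the equations by a power of two, followed by $O(\Lambda)$ row steps, makes (13) normalized; both quantities in (6) are zero. By Lemma 6, the normalized data are obtained in $\tilde O(W(\ell+\Lambda))$ bit operations.

Run Algorithm 1 with accuracy $\gamma=\varepsilon/(16r\rho^2)$. After $O(\sqrt r\,\ell)$ iterations, it defines a feasible triple of (13),
$$\hat x=(x,\xi,\xi'),\qquad\hat y=(y,y'),\qquad\hat s=(s,\zeta,\zeta'),$$
with gap at most $\gamma$. Its equations give $\zeta=1-\bar b^Ty$, $\zeta'=1-y'$ and
$$A(x-\xi e)=(1-\xi)\,b/\rho,\qquad s-\zeta'e=(1-\zeta')\,c/\rho-A^*y.\tag{14}$$

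*The artificial variables are small.* Let $\beta=\langle c/\rho,\ x^*/\rho-e\rangle$. Since $0\preceq x^*/\rho\preceq e$, we have $|\beta|\le\sqrt r\|c\|/\rho\le\frac18$. Direct substitution shows that
$$\hat x^*=\big(x^*/\rho,\ 0,\ 1+r+\beta-\operatorname{tr}x^*/\rho\big),\qquad\hat s^*=\big(s^*/\rho,\ 1-\beta-\operatorname{tr}s^*/\rho,\ 0\big),$$
together with $\hat y^*=(y^*/\rho,1)$, satisfy the equations of (13). The two nonzero scalar components of $\hat x^*$ and $\hat s^*$ are at least $\frac12$. Hence this triple is feasible and has zero gap. By (1),
$$\langle\hat x,\hat s^*\rangle+\langle\hat x^*,\hat s\rangle=\langle\hat x,\hat s\rangle\le\gamma.\tag{15}$$
It follows that $\xi,\zeta'\le2\gamma\le\frac12$.

*Recovery.* By (14), the triple
$$x_1=\frac{\rho(x-\xi e)}{1-\xi},\qquad y_1=\frac{\rho y}{1-\zeta'},\qquad s_1=\frac{\rho(s-\zeta'e)}{1-\zeta'}$$
satisfies the equations of (P) and (D). Moreover,
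$$x_1,s_1\succeq-4\rho\gamma e\succeq-\tfrac\varepsilon2e,\qquad\langle x_1,s_1\rangle\le4\rho^2(\gamma+4r\gamma^2)\le\tfrac\varepsilon2.$$
Applying (1) to $(\hat x,\hat s)$ and $(\hat e,\hat e)$ gives $\operatorname{tr}\hat x+\operatorname{tr}\hat s\le r+3$. Thus $\|x_1\|,\|s_1\|\le2^{O(\ell)}$ and $\|y_1\|\le2^{O(\ell+\Lambda)}$.

By Lemma 8, compute dyadic approximations $\tilde x,\tilde y$ of $x_1,y_1$ to within $2^{-C\ell}$. Return
$$\big(\tilde x+A^+(b-A\tilde x),\ \tilde y,\ c-A^*\tilde y\big),$$
evaluated exactly by Lemma 7(ii). This triple satisfies the linear equations. Orthogonal projection onto $\{x:Ax=b\}$ does not increase the distance to $x_1$. Hence, for a sufficiently large constant $C$, the smallest eigenvalues and the gap change by at most $\varepsilon/2$. The total cost is $\tilde O(W(\sqrt r\,\ell+\Lambda))$, as claimed.

(b) Strict feasibility of both problems implies that an optimal triple with zero gap exists. By (1), its total trace is at most $r2^{3\tau}$, which supplies $R$. Put $\lambda=\varepsilon/(2r2^{2\tau})$, and apply (a) with a power of two $\varepsilon'\in[\lambda2^{-\tau-2},\lambda2^{-\tau-1}]$ as the accuracy.

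Return $(1-\lambda)(x,y,s)+\lambda(x^0,y^0,s^0)$. Its primal and slack components have eigenvalues at least $\lambda2^{-\tau}-\varepsilon'>0$. On solutions of the linear equations, the gap equals the linear function $\langle c,x\rangle-b^Ty$. It is therefore at most $\varepsilon'+\lambda r2^{2\tau}\le\varepsilon$. ∎

For SDO of order $n$ with the classical matrix product, the bound is $\tilde O\big((m^2n^2+mn^3)(\sqrt n\,\ell+m\tau)\big)$.

The dependence on $\varepsilon$ is optimal up to powers of $\log\log(1/\varepsilon)$. To see this, minimize $x_0$ over the three-dimensional Lorentz cone subject to $x_1=x_2=1$. Any output as in Theorem 9 has $|x_0-\sqrt2|=O(\varepsilon)$. A fraction with denominator $k$ is at distance $\Omega(k^{-2})$ from $\sqrt2$. So writing the output already takes $\Omega(\log(1/\varepsilon))$ bits.

### 4.6 Exact linear optimization

Lemma 6 also accepts rules that take long steps. For LO we obtain such a rule from the following special case of the bit complexity theorem of [5]. Let $\alpha$ be the dual matrix multiplication exponent, and fix $\omega'>\max\{\omega,\ \frac52-\frac\alpha2,\ \frac{13}6\}$. The known bounds on these exponents allow $\omega'=2.38$.

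**Theorem 10** (Ghadiri, Peng and Vempala [5]) *Consider a standard-form LO problem with $n$ variables and data of length $O(\log n)$. Suppose that its matrix has full row rank and condition number $n^{O(1)}$. Suppose also that all feasible points have norm $n^{O(1)}$, and that one of them has all coordinates at least $n^{-O(1)}$. For each fixed $C$, a nonnegative point whose residual and excess over the optimal value are at most $n^{-C}$ can be computed in $\tilde O(n^{\omega'})$ bit operations.*

**Theorem 11** *Let $\mathcal K=\mathbb R^N_+$, let the data be $\tau$-bit integers with $A$ of rank $m$, and suppose that (P) has an optimal solution. Put $\Lambda=m(\tau+\log N)$. Then an exact optimal solution can be computed in*
$$\tilde O\big(\min\{N^{3/2}m^{\omega-1},\ N^{\omega'}\}\cdot\Lambda\big)$$
*bit operations.*

**Proof** By the Goldman–Tucker theorem and Cramer's rule, there is a strictly complementary optimal pair $(x^*,s^*)$ whose nonzero entries lie between $2^{-O(\Lambda)}$ and $2^{O(\Lambda)}$. Form (13) with $\rho=2^{O(\Lambda)}$, normalize it, and put $n=N+2$.

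We seek a strictly feasible pair of (13) with
$$\hat x_i\hat s_i\ge\tfrac12\sigma^{-2}\quad(1\le i\le n),\qquad\langle\hat x,\hat s\rangle\le6n\sigma^{-2},\tag{16}$$
where $\sigma=2^{\Theta(\Lambda)}$ is sufficiently large. All automorphisms are now diagonal. Hence Algorithm 1 gives (16), with $\sigma=(1+\theta)^T$, in $\tilde O(N^{3/2}m^{\omega-1}\Lambda)$ bit operations. We next describe a second way to obtain it.

*A long step.* In the definition of a normalized problem, replace $\|c-e\|\le\frac16$ by the conditions $c\ge e$ and $\operatorname{tr}c\le5n$. The starting problem satisfies them. Let $(A,b,c)$ denote the current data. The primal point in (7) has coordinates in $[\frac56,\frac76]$, so that triple has gap at most $6n$.

Consider the central point with $x_is_i=1$ for all $i$. By (1), it has $\operatorname{tr}x,\operatorname{tr}s\le H:=9n$, and so $\|y\|\le2\|c-s\|\le3H$. With $s=c-A^Ty$, it therefore satisfies the linear system
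$$\begin{gathered}Ax=b,\qquad c^Tx-b^Ty\le n,\qquad H^{-1}\le x_i,s_i\le H,\qquad|y_k|\le3H,\\ tx_i+s_i/t\ge2\quad\text{for all $i$ and all powers of two }t\in[1/(4H),4H].\end{gathered}\tag{17}$$
This system consists of $O(n\log n)$ inequalities.

Write (17) with the approximate data, and restrict $(x,y)$ to the box $[-3H,3H]^{n+m+1}$. Relax all the inequalities of (17) by one common variable in $[0,n^{O(1)}]$, and minimize that variable. After shifting the box and adding slack variables, we have a standard-form problem whose matrix contains an identity block. Its feasible set is polynomially bounded and contains a point with all coordinates at least 1. So Theorem 10 applies. For any fixed $C$, we obtain $(\tilde x,\tilde y)$ of length $O(\log n)$ that violates the exact system (17) by at most $n^{-C}$. This uses $O(\log n)$ bits of each data entry and $\tilde O(n^{\omega'})$ bit operations.

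Let $C$ be large and put $\tilde s=c-A^T\tilde y$. Then $\tilde x_i,\tilde s_i\in[1/(2H),2H]$. Some $t$ in (17) is within a factor $\sqrt2$ of $\sqrt{\tilde s_i/\tilde x_i}$, so
$$2-n^{-C}\le\tfrac3{\sqrt2}\sqrt{\tilde x_i\tilde s_i}.$$
Hence $\tilde x_i\tilde s_i\ge\frac12$. Also,
$$\tilde x^T\tilde s=c^T\tilde x-b^T\tilde y-\tilde y^T(A\tilde x-b)\le\tfrac54n.$$

Apply the transformation $(\operatorname{diag}(2\tilde x),\ 2^{-j}I,\ 2\tilde y,\ 2)$, where $4H\le2^j<8H$. The new cost vector is $4\tilde x\circ\tilde s\ge e$, and its trace is at most $5n$. The point
$$e+\operatorname{diag}(\tilde x)^{-1}A^+(b-A\tilde x)$$
satisfies the new equations and lies within $\frac16$ of $e$. The new singular values lie in $[n^{-O(1)},1]$, so $O(\log n)$ row steps restore all the conditions.

Each long step doubles $\sigma$. By Lemma 6, $O(\Lambda)$ long steps with their row steps cost $\tilde O(N^{\omega'}\Lambda)$. Mapping (7) back, as in Lemma 8, gives (16).

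*Termination.* We return to the original data and use the projection idea of Ye [23]. By (15) and (16), $s_i^*>0$ implies $\hat x_i\le2^{O(\Lambda)}\sigma^{-2}$. Likewise, $x_i^*>0$ implies $\hat s_i\le2^{O(\Lambda)}\sigma^{-2}$, and then $\hat x_i\ge2^{-O(\Lambda)}$. The implied constants do not depend on $\sigma$. For sufficiently large $\sigma$, comparing $\hat x_i$ with $1/\sigma$ therefore identifies the support $I$ of $x^*$.

Let $w$ be a dyadic approximation of $\rho\hat x_I$ to within $\sigma^{-2}$. By (14)–(16), $\|b-A_Iw\|\le2^{O(\Lambda)}\sigma^{-2}$. This residual lies in the range of $A_I$, because $A_Ix_I^*=b$. By Lemma 7(ii), the vector $w+A_I^+(b-A_Iw)$ is positive for sufficiently large $\sigma$, and it can be computed exactly in $\tilde O(W\Lambda)$ bit operations. Extended by zeros, it is feasible and complementary to $s^*$, hence optimal. ∎

## 5. CONCLUSION

Under the assumptions of Theorem 9, the central path of an SCO problem can be followed with the usual square-root iteration bound and with amortized polylogarithmic word length. The bit complexity is then quasi-linear in the number of digits of accuracy, which is optimal up to logarithmic factors. For LO, the same scheme makes a fast low-accuracy solver exact at a cost quasi-linear in $\Lambda$. Whether the fast SDO methods of [20, 21] can serve as rules in Lemma 6 is left open; this would require a finite-precision analysis of them on well-conditioned problems.
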